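\documentclass{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalize, noabbrev]{cleveref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\UCal}{\mathsf{UCal}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\Ray}{\mathrm{Ray}}

\title{On Representative Scoring Rules in Multiclass U-Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  U-calibration evaluates a forecaster by its largest regret under any bounded proper scoring rule. With two outcomes, the one-parameter family of V-shaped rules determines this quantity up to a factor of $2$. Kleinberg, Paes Leme, Schneider and Teng (2023) left open whether a small family can do the same with more outcomes. We answer in the negative and characterize the families that work. For every $K\geq3$, a family bounds the regret of all rules on $K$ outcomes if and only if its members, after rescaling and translation, are already dense among all rules.

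  The main step is an explicit sequence of overconfident forecasts that turns linear functionals of the Bayes risk into regrets. As consequences, for every $m$ an agent with $m+1$ actions can suffer linear regret while no agent with $m$ actions has any, and no semialgebraic family of rules suffices. For forecasts that are multiples of $1/N$, we show that the smallest family that approximates the U-calibration error within $\varepsilon T$ has size $\exp(\widetilde\Theta(N^{K-2}))$, for fixed $K$ and $\varepsilon$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \textit{scoring rule} for $K\geq2$ outcomes is a map $\ell:\Delta\to\R^K$, where $\Delta\subset\R^K$ is the probability simplex and $\ell(p)_y$ is the loss of the forecast $p$ when outcome $y$ occurs. The rule is \textit{proper} if $\ell(p)\cdot p\leq\ell(q)\cdot p$ for all $p,q\in\Delta$, and its \textit{Bayes risk} is then
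\[
  H_\ell(p)=\ell(p)\cdot p=\min_{q\in\Delta}\ell(q)\cdot p.
\]
Let $\cL$ be the set of proper rules with values in $[-1,1]^K$. Their Bayes risks are concave and $1$-Lipschitz for $\|\cdot\|_1$.

Proper rules describe the users of a forecast. An \textit{agent} is a nonempty finite set $A\subset[-1,1]^K$ of actions, each identified with its vector of losses. Given a forecast $p$, the agent takes an action that minimizes $a\cdot p$. Any way of breaking ties gives a rule in $\cL$ with Bayes risk $H_A(p)=\min_{a\in A}a\cdot p$. We write $\cA_m$ for the set of all rules that arise in this way from agents with at most $m$ actions.

A \textit{transcript} $\tau=(p_t,y_t)_{t\leq T}$ is a finite sequence of forecasts and outcomes. Its \textit{base rate} $\beta\in\Delta$ is the empirical distribution of the outcomes. The regret of a proper rule $\ell$, and of a nonempty family $\cF\subseteq\cL$, is
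\[
  \Reg_\ell(\tau)=\sum_{t=1}^T\ell(p_t)_{y_t}-TH_\ell(\beta),
  \qquad
  \Reg_\cF(\tau)=\max\Big\{0,\ \sup_{g\in\cF}\Reg_g(\tau)\Big\}.
\]
The \textit{U-calibration error} \cite{kpst} is $\UCal(\tau)=\Reg_\cL(\tau)$. It is small exactly when no agent would have done much better by ignoring the forecasts and repeating one action. For two outcomes, a single curve of rules is enough to measure it.

\begin{theorem}[Kleinberg, Paes Leme, Schneider and Teng \cite{kpst}]\label{thm:kpst}
  Let $K=2$, and let $\mathcal V$ be the family of V-shaped rules, whose Bayes risks are $-|p_1-v|$ for $v\in[0,1]$. Then every transcript satisfies
  \[
    \Reg_{\mathcal V}(\tau)\leq\UCal(\tau)\leq2\,\Reg_{\mathcal V}(\tau).
  \]
\end{theorem}

The reason is that binary proper rules are mixtures of V-shaped ones \cite{schervish,ehm}. The same decomposition is used in later results on swap regret \cite{huwu} and omniprediction \cite{okk}.

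Whether \cref{thm:kpst} has a multiclass analogue was left open in \cite{kpst}, which gives two obstacles. A forecaster can be calibrated on each outcome separately and still have a large U-calibration error. Also, for $K\geq4$, no finite-parameter family generates all proper rules. The second obstacle is related to results of Johansen \cite{johansen} and Bronshtein \cite{bronshtein}, who showed that extremal convex functions of two or more variables are dense; Ehm, Gneiting, Jordan and Kr\"uger \cite{ehm} noted what this means for mixture representations of scoring rules. Neither obstacle answers the question, since a family whose regret bounds $\UCal$ is not required to generate the other rules. Subsequent work on multiclass U-calibration studies the regret that a forecaster can achieve \cite{lss,nearopt}, while multiclass audits usually fix a class of agents in advance \cite{zhao,futami}.

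We make the question precise as follows. For $C\in(0,\infty]$, call a family $\cF$ \textit{$C$-representative} if
\[
  \UCal(\tau)\leq C\,\Reg_\cF(\tau)\qquad\text{for every transcript }\tau,
\]
where $\infty\cdot0=0$. For $C=\infty$ we say simply \textit{representative}. This asks only that $\Reg_\cF(\tau)=0$ imply $\UCal(\tau)=0$. If it fails, then repeating the offending transcript gives $\Reg_\cF=0$ and $\UCal=\Omega(T)$. Thus every family for which sublinear regret implies sublinear U-calibration error is representative.

Distances and closures of functions on $\Delta$ refer to the supremum norm, and a \textit{linear} function is one of the form $p\mapsto b\cdot p$ with $b\in\R^K$. Define
\begin{align*}
  \Mix_C(\cF)&=\text{closure of }\Big\{\sum_{j=1}^k c_jH_{g_j}+\text{linear}:\ k\geq1,\ g_j\in\cF,\ c_j\geq0,\ \sum_j c_j\leq C\Big\},\\
  \Ray_C(\cF)&=\text{closure of }\big\{cH_g+\text{linear}:\ g\in\cF,\ 0\leq c\leq C\big\},
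\end{align*}
with all coefficients finite. Our main result describes the representative families completely.

\begin{theorem}\label{thm:main}
  Let $\cF\subseteq\cL$ be nonempty and let $C\in(0,\infty]$. Consider the statements
  \begin{enumerate}
    \item[(a)] $\cF$ is $C$-representative;
    \item[(b)] $H_\ell\in\Mix_C(\cF)$ for every $\ell\in\cL$;
    \item[(c)] $H_\ell\in\Ray_C(\cF)$ for every $\ell\in\cL$.
  \end{enumerate}
  For every $K\geq2$, (a) and (b) are equivalent. For every $K\geq3$, all three are equivalent.
\end{theorem}

With three or more outcomes, therefore, a representative family must contain an approximate copy of every rule.

\bigskip
\noindent\textit{Results on Representative Families}
\medskip

\Cref{sec:upper} shows that (b) implies (a), and builds a finite family for forecasts on a grid.

\Cref{sec:lower} proves the other implications. The difficulty is one of sign. Calibrated forecasts make the regret a Jensen difference of the Bayes risk, which is nonpositive for every rule, so they cannot separate one rule from a family. We show that overconfident forecasts along a segment, with geometrically decreasing frequencies, produce the opposite sign. This proves that (a) implies (b), and it is the main new step. To pass from (b) to (c), we use agents whose Bayes risks cannot be split into summands of a different shape. That part adapts known arguments of convex geometry \cite{shephard,valerdi,johansen,bronshtein}, and we give full proofs in the form that we need.

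\Cref{sec:families} applies the characterization to the natural candidates for $K\geq3$. None of the following families is representative: the rules of agents with a bounded number of actions, the conical and projected rules, and any semialgebraic family. Each additional action matters. For example, the forecasts can be harmless to all agents with $K-1$ actions and still cause linear regret in ordinary $K$-class classification. We then determine, up to a factor $\log N$ in the exponent, how many rules are needed when the forecasts are multiples of $1/N$. The last theorem shows that the failure of $\cA_m$ does not diminish as $m$ grows: for every $m$, there is a transcript with $\Reg_{\cA_m}=0$ and $\UCal\geq T/2$.

\bigskip
\noindent\textit{Implications for Forecast Evaluation}
\medskip

A Murphy diagram \cite{ehm} compares two binary forecasters under all proper rules by plotting a one-parameter family of scores. By \cref{thm:main}, no semialgebraic family of proper scores can do this for $K\geq3$, even when the second forecaster only announces the base rate. The same holds for omniprediction against constant hypotheses, so the binary reduction to V-shaped losses has no such multiclass counterpart.

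\Cref{thm:kpst} also makes $\UCal/T$ estimable from a sample of rounds when $K=2$, because V-shaped rules are determined by thresholds; see \cite{rossellini} for a related testable measure. We show in \cref{sec:families} that for $K\geq3$ no sample of bounded size suffices, whatever statistic is computed from it.

\section{Regret Upper Bounds}\label{sec:upper}

We write $e_1,\ldots,e_K$ for the vertices of $\Delta$, $u$ for its center, and $\one$ for the all-ones vector. Interiors and boundaries of subsets of $\Delta$ are taken in its affine hull. The \textit{Brier rule} $B(p)_y=\|p\|_2^2-2p_y$ belongs to $\cL$ and satisfies
\begin{equation}\label{eq:brier}
  H_B(p)=-\|p\|_2^2,\qquad B(q)\cdot p-H_B(p)=\|p-q\|_2^2.
\end{equation}

\begin{proposition}\label{prop:mix}
  Let $\cF\subseteq\cL$ and $C\in(0,\infty]$.
  \begin{enumerate}
    \item[(a)] If $\ell\in\cL$ is continuous at every forecast of $\tau$ and $H_\ell\in\Mix_C(\cF)$, then $\Reg_\ell(\tau)\leq C\,\Reg_\cF(\tau)$.
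    \item[(b)] If $H_\ell\in\Mix_C(\cF)$ for every $\ell\in\cL$, then $\cF$ is $C$-representative.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (a) Given $\varepsilon>0$, choose $f=\sum_jc_jg_j+b$ with $g_j\in\cF$, $c_j\geq0$, $\sum_jc_j\leq C$ and $b\in\R^K$, such that $H_f$ is within $\varepsilon$ of $H_\ell$. The rule $f$ is proper. Regret is linear in the rule and vanishes for constant rules, so $\Reg_f(\tau)\leq C\,\Reg_\cF(\tau)$.

  Fix $s\in(0,1)$ and put $q_t=(1-s)p_t+se_{y_t}$. Properness of $\ell$ and of $f$ gives
  \begin{align*}
    s\,\ell(q_t)_{y_t}&\leq H_\ell(q_t)-(1-s)H_\ell(p_t)\\
    &\leq H_f(q_t)-(1-s)H_f(p_t)+2\varepsilon\ \leq\ s\,f(p_t)_{y_t}+2\varepsilon.
  \end{align*}
  Hence
  \[
    \sum_t\ell(q_t)_{y_t}-TH_\ell(\beta)\leq C\,\Reg_\cF(\tau)+(2\varepsilon/s+\varepsilon)T.
  \]
  Let $\varepsilon\to0$ and then $s\to0$.

  (b) Fix $\ell\in\cL$ and $\tau$. Let $S$ consist of the forecasts and the base rate, and put $\ell'=(1-\gamma)\ell+\gamma B$ with $\gamma\in(0,1)$. By \eqref{eq:brier}, at each $p\in S$ the only minimizer of the agent $\ell'(S)$ is $\ell'(p)$. A rule of this agent therefore agrees with $\ell'$ on $S$ and is constant near each point of $S$. Part (a) gives $\Reg_{\ell'}(\tau)\leq C\,\Reg_\cF(\tau)$. Let $\gamma\to0$.
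\end{proof}

Let $\Delta_N$ be the set of points of $\Delta$ whose coordinates are multiples of $1/N$. For fixed $K$ it has $\Theta(N^{K-1})$ points. The monotonicity behind \cref{thm:kpst} still holds along lines, and it saves one power of $N$ in the description of a rule.

\begin{proposition}\label{prop:grid}
  Let $\varepsilon\in(0,1]$ and $N\geq K/\varepsilon$. There is a family $\cF\subseteq\cL$ with
  \[
    \log|\cF|\leq\frac{12K}{\varepsilon}\binom{N+K-2}{K-2}\log(N+2)
  \]
  such that $\UCal(\tau)\leq\Reg_\cF(\tau)+6\varepsilon T$ whenever all forecasts of $\tau$ lie in $\Delta_N$.
\end{proposition}
\begin{proof}
  For $\ell\in\cL$, put $D_i(p)=\ell(p)_i-\ell(p)_K\in[-2,2]$. Properness gives $(\ell(p)-\ell(q))\cdot(p-q)\leq0$, so for $i<K$ the function $D_i$ is monotone in the direction $e_i-e_K$. The grid splits into $L=\binom{N+K-2}{K-2}$ lines in that direction, each with at most $N+1$ points.

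  On one line, $\lfloor D_i/\varepsilon\rfloor$ is determined by at most $6/\varepsilon$ superlevel sets. Each is an interval, so it can be chosen in at most $(N+2)^2$ ways. The same count applies to $\lfloor H_\ell/\varepsilon\rfloor$, since $H_\ell$ is concave. These $K$ rounded functions thus have at most $(N+2)^{12KL/\varepsilon}$ joint patterns on $\Delta_N$. Let $\cF$ contain one rule for each pattern that occurs.

  Since
  \[
    \ell(p)_y=H_\ell(p)+D_y(p)-\sum_ip_iD_i(p),
  \]
  two rules with the same pattern differ by at most $3\varepsilon$ in each entry on $\Delta_N$. The base rate is within $K/N\leq\varepsilon$ of a grid point in $\|\cdot\|_1$, so their Bayes risks at $\beta$ also differ by at most $3\varepsilon$. Their regrets differ by at most $6\varepsilon T$.
\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}

For a finite set $V\subset\Delta$, a vector $\nu\in\R^V$ and a function $F$ on $\Delta$, write $\nu(F)=\sum_{p\in V}\nu_pF(p)$. Adding a linear function to the Bayes risk does not change the regret, so $\nu$ can describe a regret only if $\sum_p\nu_p\,p=0$. The next lemma shows that this condition is also sufficient, up to an arbitrarily small error that has the same sign for all rules.

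\begin{lemma}\label{lem:realize}
  Let $V\subset\Delta$ be a nonempty finite set of rational points, let $\nu\in\R^V$ satisfy $\sum_p\nu_p\,p=0$ and $\|\nu\|_1\leq1$, and let $\eta\in(0,1)$. There are a transcript $\tau$ of length $T$ and a number $Z\geq T/(2Ke^K)$ such that
  \[
    \nu(H_g)-\eta\ \leq\ \frac{\Reg_g(\tau)}{Z}\ \leq\ \nu(H_g)\qquad\text{for all }g\in\cL.
  \]
\end{lemma}
\begin{proof}
  For $g\in\cL$, put $\hat g=g-g(u)$. This is a proper rule with entries in $[-2,2]$ and $\hat g(u)=0$. Its Bayes risk $\hat H$ takes values in $[-2,0]$, and $\nu(\hat H)=\nu(H_g)$. Increase each $\nu_p$ to a nonzero rational number $\nu'_p$, by at most $\eta/4$ in total. Then $\|\nu'\|_1\leq2$ and
  \begin{equation}\label{eq:round}
    \nu(H_g)-\eta/2\leq\nu'(\hat H)\leq\nu(H_g).
  \end{equation}

  We want to express $\nu'(\hat H)$ as a nonnegative combination of entries of $\hat g$, with coefficients that do not depend on $g$. For the terms with $\nu'_p>0$, we use $\hat H(p)=\hat g(p)\cdot p$. For a term with $\nu'_p<0$, fix an integer $M\geq16e^K/\eta$ and define
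  \[
    p_j=u+\frac jM(p-u),\qquad q_j=p_j-\frac1K(p-u),\qquad 0\leq j\leq M.
  \]
  Both points lie in $\Delta$, because $u+s(p-u)\in\Delta$ for all $s\in[-1/K,1]$. The forecast $p_j$ will be paired with outcomes of frequencies $q_j$.

  Put $h_j=\hat H(p_j)$ and $d_j=\hat g(p_j)\cdot(p-u)$, so that $\hat g(p_j)\cdot q_j=h_j-d_j/K$. Properness gives
  \[
    \frac{d_{j+1}}M\leq h_{j+1}-h_j\leq\frac{d_j}M.
  \]
  With $\rho=1+K/M$ and $r_j=d_j/M-(h_{j+1}-h_j)$, we obtain
  \[
    \rho h_j-h_{j+1}=\frac KM\,\hat g(p_j)\cdot q_j+r_j,\qquad 0\leq r_j\leq\frac{d_j-d_{j+1}}M.
  \]
  Multiply by $\rho^{M-1-j}$, which is at most $e^K$, and sum over $0\leq j<M$. The left side telescopes to $\rho^Mh_0-h_M=-\hat H(p)$. As $d_0=0$ and $d_M\geq-4$, it follows that
  \begin{equation}\label{eq:negative}
    -\hat H(p)-\frac{4e^K}M\ \leq\ \sum_{j=0}^{M-1}\frac KM\rho^{M-1-j}\,\hat g(p_j)\cdot q_j\ \leq\ -\hat H(p).
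  \end{equation}
  The coefficients in the middle are rational and sum to $\rho^M-1\leq e^K$.

  Multiply \eqref{eq:negative} by $|\nu'_p|$, add all the terms, and use \eqref{eq:round}. We obtain finitely many rational weights $w(x,y)\geq0$, independent of $g$ and of total at most $2e^K$, such that
  \[
    \nu(H_g)-\eta\leq\sum_{x,y}w(x,y)\,\hat g(x)_y\leq\nu(H_g).
  \]
  Let $Z$ be a common denominator of the weights, and take $Zw(x,y)$ rounds with forecast $x$ and outcome $y$. Then add rounds with forecast $u$ until all outcomes occur equally often. This multiplies the length by at most $K$ and makes the base rate $u$. Hence $\Reg_g(\tau)$ is the sum of the losses of $\hat g$ over all rounds, and the added rounds contribute zero.
\end{proof}

\begin{theorem}\label{thm:converse}
  Let $\ell\in\cL$ and $C\in(0,\infty]$, and suppose that $H_\ell$ has distance $\delta>0$ from $\Mix_C(\cF)$. Then some transcript satisfies
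  \[
    \Reg_\ell(\tau)\geq C\,\Reg_\cF(\tau)+\frac{\delta\,T}{12K^2e^K}.
  \]
  In particular, $\Reg_\cF(\tau)=0$ if $C=\infty$.
\end{theorem}
\begin{proof}
  Put $\alpha=\delta/(3K)$, and note that $\delta\leq1$. Triangulate $\Delta$ with rational vertices so finely that $H_\ell$ varies by at most $\alpha$ on each simplex. Let $V$ consist of the vertices and of the barycenters of the full-dimensional simplices.

  Suppose that a concave function $F$ is within $\alpha$ of $H_\ell$ on $V$. Take a full-dimensional simplex $\sigma$ with barycenter $z$, and put $h=H_\ell(z)$. By concavity, $F\geq h-2\alpha$ on $\sigma$. For each $x\in\sigma$ there is $x'\in\sigma$ with $z=x/K+(1-1/K)x'$, so
  \[
    F(x)\leq KF(z)-(K-1)F(x')\leq h+(3K-2)\alpha.
  \]
  Thus $F$ is within $(3K-1)\alpha<\delta$ of $H_\ell$ on all of $\Delta$, and $F\notin\Mix_C(\cF)$.

  The restrictions to $V$ of the functions in $\Mix_C(\cF)$ therefore form a convex subset of $\R^V$ that misses the ball of radius $\alpha$ around $H_\ell$ in the supremum norm. By separation, there is $\nu\in\R^V$ with $\|\nu\|_1=1$ and
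  \[
    \nu(H_\ell)\geq\alpha+\sup_{F\in\Mix_C(\cF)}\nu(F)\geq\alpha+C\max\Big\{0,\sup_{g\in\cF}\nu(H_g)\Big\}.
  \]
  Since $\Mix_C(\cF)$ contains every linear function, $\sum_p\nu_p\,p=0$. \Cref{lem:realize} with $\eta=\alpha/2$ gives a transcript with $\Reg_\ell(\tau)\geq C\,\Reg_\cF(\tau)+Z\alpha/2$, and $Z\alpha/2\geq\delta T/(12K^2e^K)$.
\end{proof}

It remains to replace mixtures by single rules. Call an agent $A$ \textit{reduced} if each of its actions is the only minimizer at some point of $\Delta$. The \textit{cells} $P_a=\{p\in\Delta:a\cdot p=H_A(p)\}$ of a reduced agent are full-dimensional polytopes. Its \textit{graph} joins two actions if they are the only minimizers at some interior point of $\Delta$. A reduced agent with at least two actions is \textit{rigid} if every function on $\Delta$ that is linear on each cell has the form $\lambda H_A+\text{linear}$ with $\lambda\in\R$.

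We detect rigidity with the triangle argument for Minkowski summands of polytopes. It goes back to Shephard \cite{shephard}, and we use it for arbitrary triangles of the graph, as in Valerdi \cite[Lemma 1]{valerdi}.

\begin{lemma}\label{lem:triangle}
  Let $A$ be reduced, and let $F$ be a function on $\Delta$ with $F(p)=b_a\cdot p$ on each cell $P_a$. For every edge $aa'$ of the graph there is a number $\lambda_{aa'}$ with
  \[
    b_a-b_{a'}=\lambda_{aa'}(a-a').
  \]
  The three edges of any triangle have the same number.
\end{lemma}
\begin{proof}
  Let $p$ be an interior point at which $a$ and $a'$ are the only minimizers. Every $x\in\R^K$ near $p$ with $(a-a')\cdot x=0$ is a positive multiple of a point of $P_a\cap P_{a'}$, so $(b_a-b_{a'})\cdot x=0$. Such points span the hyperplane orthogonal to $a-a'$, which proves the first claim.

  Adding the equations around a triangle gives
  \[
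    \lambda_{aa'}(a-a')+\lambda_{a'a''}(a'-a'')+\lambda_{a''a}(a''-a)=0.
  \]
  The three actions are not collinear, since otherwise the middle one would never be the only minimizer. The three coefficients are therefore equal.
\end{proof}

Suppose that any two edges of some connected spanning subgraph are linked by a chain of triangles in which consecutive triangles share an edge. Then these edges have a common number $\lambda$, the vector $b_a-\lambda a$ does not depend on $a$, and $A$ is rigid.

The next statement is a version of Milman's converse to the Krein--Milman theorem \cite{phelps}. We prove it directly, since the sets involved need not be compact.

\begin{proposition}\label{prop:rigid}
  If $A$ is rigid and $H_A\in\Mix_C(\cF)$, then $H_A\in\Ray_C(\cF)$.
\end{proposition}
\begin{proof}
  Let $V_a$ be the vertex set of $P_a$, and let $z_a$ be the average of these vertices. Consider the continuous linear functionals
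  \[
    J(F)=F(u)-\frac1K\sum_yF(e_y),\qquad
    \Lambda(F)=\sum_{a\in A}\Big(F(z_a)-\frac1{|V_a|}\sum_{v\in V_a}F(v)\Big).
  \]
  Both vanish on linear functions. On concave functions, $J$ and every term of $\Lambda$ are nonnegative. We have $\Lambda(H_A)=0$, and $J(H_A)>0$ because $H_A$ is concave and not linear.

  Fix an integer $r\geq2$. The functional $J-r\Lambda$ takes the value $J(H_A)$ at $H_A$. It therefore exceeds $(1-1/r)J(H_A)$ at some combination $\sum_jc_jH_{g_j}$ with $c=\sum_jc_j\leq C$, and by averaging also at $cH_g$ for a single $g\in\cF$. For this rule,
  \[
    \Lambda(H_g)<\frac{J(H_g)}r\qquad\text{and}\qquad 0<c_r:=\Big(1-\frac1r\Big)\frac{J(H_A)}{J(H_g)}\leq C.
  \]
  Choose $b\in\R^K$ so that the Bayes risk $F_r$ of the rule $f_r=c_rg+b$ vanishes at $e_1,\ldots,e_K$. Then $F_r\in\Ray_C(\cF)$,
  \[
    F_r(u)=J(F_r)=(1-1/r)J(H_A),\qquad\Lambda(F_r)\leq J(H_A)/r,
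  \]
  and concavity gives $0\leq F_r\leq KJ(H_A)$.

  The function $p\mapsto f_r(z_a)\cdot p-F_r(p)$ is convex and nonnegative. Its average over $V_a$ is the term of $\Lambda(F_r)$ indexed by $a$. Its maximum on $P_a$ is thus at most $|V_a|\Lambda(F_r)$, which tends to zero as $r\to\infty$. Since $P_a$ is full-dimensional and the $F_r$ are uniformly bounded, the vectors $f_r(z_a)$ are bounded. Along a subsequence they converge for every $a$, and then $F_r$ converges uniformly to a function $F\in\Ray_C(\cF)$ that is linear on each cell.

  By rigidity, $F=\lambda H_A+\text{linear}$. From $J(F)=J(H_A)$ we get $\lambda=1$, so $H_A\in\Ray_C(\cF)$.
\end{proof}

For $K=2$, a rigid agent has just two actions. For $K\geq3$, rigid agents approximate every rule. This is the density phenomenon of \cite{johansen,bronshtein}, here with uniform approximation on the closed simplex and with the bound on the losses preserved.

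\begin{lemma}\label{lem:dense}
  Let $K\geq3$, $\ell\in\cL$ and $\gamma\in(0,1/2)$. There is a rigid agent $A$ such that $H_A$ is within $10\gamma$ of $H_\ell$.
\end{lemma}
\begin{proof}
  Put $\ell'=(1-2\gamma)\ell+\gamma B$. Its entries have absolute value at most $1-\gamma$, its Bayes risk is within $3\gamma$ of $H_\ell$, and
  \begin{equation}\label{eq:sandwich}
    \gamma\|p-q\|_2^2\leq\ell'(q)\cdot p-H_{\ell'}(p)\leq2\|p-q\|_1\qquad\text{for all }p,q\in\Delta.
  \end{equation}
  Let $0<\eta<\gamma$, and let $Q$ be a finite $\eta$-net of $\Delta$ for $\|\cdot\|_1$. For $q\in Q$, choose $a_q$ with $\|a_q-\ell'(q)\|_\infty\leq\eta$, in such a way that any $K+1$ or fewer of these vectors are affinely independent. Discard those that are never the only minimizer. This does not change the minimum, because points with a unique minimizer are dense. We obtain a reduced agent $A_0$.

  By \eqref{eq:sandwich}, $H_{\ell'}-\eta\leq H_{A_0}\leq H_{\ell'}+3\eta$, and every point $p$ in the cell of $a_q$ satisfies $\gamma\|p-q\|_2^2\leq4\eta$. Take $\eta$ so small that every cell meeting $\Delta'=(1-\gamma)\Delta+\gamma u$ lies in the interior of $\Delta$.

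  Let $W$ be the set of interior points of $\Delta$ with at least two minimizers in $A_0$. The boundary of a cell meeting $\Delta'$ lies in $W$, and it is connected because the cell has dimension $K-1\geq2$. Two different cells can meet only in points of both boundaries. As $\Delta'$ is connected, the boundaries of all cells meeting $\Delta'$ lie in one connected component $W_0$ of $W$.

  Let $A$ consist of the actions of $A_0$ whose cells meet $W_0$. This agent is reduced, has at least two actions, and satisfies $H_A=H_{A_0}$ on $\Delta'$. Both Bayes risks are $1$-Lipschitz, and every point of $\Delta$ is within $2\gamma$ of $\Delta'$ in $\|\cdot\|_1$. They therefore differ by at most $4\gamma$, and $H_A$ is within $10\gamma$ of $H_\ell$.

  To prove rigidity, let $F(p)=b_a\cdot p$ on each cell of $A$. At a point $z\in W_0$, the agents $A$ and $A_0$ have the same set $A(z)$ of minimizers. These lie in one affine hyperplane of $\R^K$, so there are at most $K$ of them and they are affinely independent. Given two of them, $a$ and $a'$, we can thus find $v\in\R^K$ with $a\cdot v=a'\cdot v<a''\cdot v$ for all other $a''\in A(z)$. For small $s>0$, the normalization of $z+sv$ is an interior point whose only minimizers are $a$ and $a'$. Hence $A(z)$ is a clique, and by \cref{lem:triangle} its edges have a common number $\lambda(z)$.

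  If $z'\in W_0$ is close to $z$, then $A(z')\subseteq A(z)$, and so $\lambda(z')=\lambda(z)$. Since $W_0$ is connected, $\lambda(z)$ is a constant $\lambda$. The vector $b_a-\lambda a$ is the same for all $a\in A(z)$, so it too is locally constant on $W_0$, and hence constant. Every action of $A$ belongs to some $A(z)$, which gives $F=\lambda H_A+\text{linear}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:main}]
  \Cref{prop:mix} shows that (b) implies (a), and \cref{thm:converse} shows that (a) implies (b). Since $\Ray_C(\cF)\subseteq\Mix_C(\cF)$, (c) implies (b). Finally, let $K\geq3$ and assume (b). By \cref{prop:rigid}, the closed set $\Ray_C(\cF)$ contains the Bayes risk of every rigid agent. By \cref{lem:dense}, it contains every $H_\ell$.
\end{proof}

The failure of a family does not depend on ties or on discontinuous behavior of the rule that is harmed. If $K\geq3$ and $\cF$ is not representative, then $H_A\notin\Mix_\infty(\cF)$ for some agent $A$. For $s>1$, the function
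\[
  \Phi_s(p)=2\,\one\cdot p-\Big(\sum_{a\in A}\big((2\,\one-a)\cdot p\big)^s\Big)^{1/s}
\]
is smooth, concave and homogeneous of degree one on a convex cone containing a neighborhood of $\Delta$. Its gradient is thus a smooth proper rule with Bayes risk $\Phi_s$. The entries of this rule lie in $[2-3|A|^{1/s},1]$, and $\Phi_s\to H_A$ as $s\to\infty$. Shrinking the rule slightly and adding a small multiple of $B$ gives a smooth, strictly proper rule in $\cL$ to which \cref{thm:converse} applies.

\section{Families of Scoring Rules}\label{sec:families}

Throughout this section $K\geq3$. V-shaped rules are the rules of two-action agents, so we first consider a bound on the number of actions. A similar hierarchy appears in Blackwell's comparison of experiments \cite{blackwell}, where both of the compared forecasters are calibrated.

\medskip
\noindent\textbf{Agents with $m$ actions.} For every $m\geq2$, there is a transcript with $\Reg_{\cA_m}(\tau)=0$ and $\Reg_{\cA_{m+1}}(\tau)>0$.
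\begin{proof}
  Let $A$ be a reduced agent with $m+1$ actions, and for each $a\in A$ choose a point $x_a$ at which $a$ is the only minimizer. For $a\neq a'$, the gap
  \[
    F\Big(\frac{x_a+x_{a'}}2\Big)-\frac{F(x_a)+F(x_{a'})}2
  \]
  is positive when $F=H_A$. When $F$ is a minimum of at most $m$ linear functions, two of the points share a minimizer, and their gap is zero. The smallest gap is continuous in $F$, so $H_A\notin\Ray_\infty(\cA_m)$. If $A$ is rigid, \cref{prop:rigid,thm:converse} now give the transcript.

  For a rigid example, put $s_i=i/(2m)$, $a_0=0$ and $a_i=(e_2-2s_ie_1+s_i^2\,\one)/2$ for $1\leq i\leq m$. Then
  \[
    2\,a_i\cdot p=p_2-p_1^2+(p_1-s_i)^2\qquad(1\leq i\leq m).
  \]
  Since $K\geq3$, every positive pair $(p_1,p_2)$ with sum below $1$ extends to an interior point of $\Delta$. The only minimizer is $a_0$ when $p_2>p_1^2$, and it is $a_i$ at $(s_i,s_i^2/2)$. The minimizers at $(s_i,s_i^2)$ are $a_0$ and $a_i$, and those at $((s_i+s_{i+1})/2,\,s_is_{i+1}/2)$ are $a_i$ and $a_{i+1}$. The triangles $a_0a_ia_{i+1}$ link all edges of the spanning star centered at $a_0$, so this agent is rigid.
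\end{proof}

The \textit{zero-one loss} is the rule of the agent $\{\one-e_1,\ldots,\one-e_K\}$, which predicts a most likely outcome.

\medskip
\noindent\textbf{Classification.} There is a transcript with $\Reg_{\cA_{K-1}}(\tau)=0$ on which the zero-one loss has positive regret.
\begin{proof}
  Any two outcomes can be tied for most likely at an interior point. The graph of the agent is therefore complete, and the agent is rigid. The first paragraph of the previous proof applies with $m=K-1$.
\end{proof}

There are two other ways to generalize a V-shape, and neither limits the number of actions. A rule is \textit{conical} if there is a point $v\in\Delta$ such that its Bayes risk is affine on every segment starting at $v$. A rule is \textit{projected} if its Bayes risk is constant along some direction parallel to $\Delta$. This happens, for example, when the rule treats two outcomes as one.

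\medskip
\noindent\textbf{Conical and projected rules.} The family $\cF$ of all conical and all projected rules in $\cL$ is not representative.
\begin{proof}
  Within its affine hull, $\Delta$ contains the Euclidean ball of radius $1/K$ around $u$. The Bayes risk of each rule in $\cF$ is affine on some segment of length $1/K$ starting at $u$. On every such segment, $H_B$ has midpoint gap $1/(4K^2)$. Hence $H_B\notin\Ray_\infty(\cF)$, and \cref{thm:main} applies.
\end{proof}

A family $\{g_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\R^D$ is \textit{semialgebraic} if the graph of $(\theta,p)\mapsto H_{g_\theta}(p)$ is semialgebraic. It is \textit{Lipschitz} if $\Theta$ is bounded and $\theta\mapsto H_{g_\theta}$ is Lipschitz. The V-shaped family has both properties. Some condition of this kind is needed for the number of parameters to be meaningful, because a curve of infinite length can pass through a dense sequence of Bayes risks.

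\medskip
\noindent\textbf{Parametric families.} For every $D$, no semialgebraic family is representative, and no Lipschitz family is $C$-representative with $C<\infty$.
\begin{proof}
  Put $\alpha=1/(2N^2)$. For a choice of signs $\sigma\in\{\pm1\}^{\Delta_N}$, let $A_\sigma$ have the actions $B(q)/2+\sigma_q\alpha\,\one$ with $q\in\Delta_N$. Distinct grid points have squared distance at least $4\alpha$, so \eqref{eq:brier} gives
  \begin{equation}\label{eq:signs}
    H_{A_\sigma}(q)=H_B(q)/2+\sigma_q\alpha\qquad\text{for all }q\in\Delta_N.
  \end{equation}
  If the family is representative, \cref{thm:main} shows that functions of the form $cH_{g_\theta}+\text{linear}$ approximate every $H_{A_\sigma}$. Their subgraphs then shatter the $|\Delta_N|$ points $(q,H_B(q)/2)$, for every $N$. This is impossible for a semialgebraic family, because the fibers of a semialgebraic set form a class of finite VC dimension \cite{goldberg}.

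  Now let the family be Lipschitz and $C<\infty$. Normalize each function by subtracting the linear function that agrees with it at $e_1,\ldots,e_K$. The normalized functions $cH_{g_\theta}$ with $0\leq c\leq C$ form a Lipschitz image of a bounded subset of $\R^{D+1}$. Any subset of them with pairwise distances at least $\alpha$ has size $O(N^{2D+2})$. On the other hand, fix the signs at the vertices of $\Delta$. By \eqref{eq:signs}, we get $2^{|\Delta_N|-K}$ normalized functions $H_{A_\sigma}$ with pairwise distances at least $2\alpha$. For large $N$, they cannot all lie in $\Ray_C(\cF)$.
\end{proof}

The remaining results are quantitative and share one construction. Let $v\in[-1,1]^K$, and let $p_1,\ldots,p_n$ be distinct forecasts with $v\cdot p_t=0$. For $\gamma\in(0,1)$ and $\sigma\in\{-1,0,1\}^n$, consider the agent with actions
\begin{equation}\label{eq:agent}
  a_0=\gamma\,\one,\qquad a_t=(1-\gamma)\sigma_tv+\gamma B(p_t)\quad(1\leq t\leq n).
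\end{equation}
By \eqref{eq:brier}, its only minimizer at $p_t$ is $a_t$, whatever the signs are. Its Bayes risk is at most $\gamma$ everywhere.

\medskip
\noindent\textbf{Forecasts on a grid.} Fix $K$ and $\varepsilon\in(0,1)$, and let $N$ be even and large. Let $\cF$ be a smallest family with $\UCal(\tau)\leq\Reg_\cF(\tau)+\varepsilon T$ for all transcripts with forecasts in $\Delta_N$. Then
\[
  \Omega(N^{K-2})\leq\log|\cF|\leq O(N^{K-2}\log N).
\]
\begin{proof}
  The upper bound is \cref{prop:grid} with $\varepsilon/6$ in place of $\varepsilon$. For the lower bound, let $v$ have $K_1=\lfloor K/2\rfloor$ entries equal to $1$ and $K_2=K-K_1$ entries equal to $-1$. The set $S=\{p\in\Delta_N:v\cdot p=0\}$ has size
  \[
    T=\binom{N/2+K_1-1}{K_1-1}\binom{N/2+K_2-1}{K_2-1}=\Theta(N^{K-2}).
  \]
  Forecast each point of $S$ once, and draw the outcomes $y_t\sim p_t$ independently. With $\sigma_t=v_{y_t}$, the agent \eqref{eq:agent} loses at least $1-2\gamma$ in each round. Letting $\gamma\to0$ shows that $\UCal(\tau)\geq T$ for every draw.

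  Let $\bar p$ be the average forecast. For $g\in\cL$, concavity and the Lipschitz bound give
  \[
    \Reg_g(\tau)\leq\sum_t\big(g(p_t)_{y_t}-H_g(p_t)\big)+T\|\beta-\bar p\|_1.
  \]
  The summands are independent and centered, and each ranges over an interval of length $2$. Hoeffding's maximal inequality bounds the first term, and the Cauchy--Schwarz inequality bounds the second, so that
  \[
    \mathbb E\,\Reg_\cF(\tau)\leq\sqrt{2T\log(|\cF|+1)}+\sqrt{KT}.
  \]
  The left side is at least $(1-\varepsilon)T$, and hence $\log|\cF|=\Omega(T)$.
\end{proof}

A \textit{sample audit} sees $n$ rounds of a transcript, drawn uniformly and independently. It must accept with probability at least $2/3$ when $\UCal(\tau)=0$, and reject with probability at least $2/3$ when $\UCal(\tau)\geq T$. We bound $n$ by a collision argument of the kind used for calibration errors in \cite{ghr}.

\medskip
\noindent\textbf{Sample audits.} For fixed $K$ and even $N$, an audit for forecasts in $\Delta_N$ needs $n=\Omega(N^{(K-2)/2})$. For unrestricted forecasts, no finite $n$ suffices.
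\begin{proof}
  Let $S$ and the random transcript $\tau$ be as in the previous proof. Let $\tau_0$ contain $Np_y$ copies of the round $(p,y)$, for every $p\in S$ and every $y$. Concavity of the Bayes risks gives $\UCal(\tau_0)=0$. In both transcripts the sampled forecasts are uniform on $S$. Conditionally on their being distinct, the sampled outcomes are independent and distributed according to their forecasts. The two acceptance probabilities thus differ by at most $\binom n2/|S|$, and this must be at least $1/3$.
\end{proof}

The first result of this section gives linear regret with a constant that may depend on $m$. If the harmed agent may have more than $m+1$ actions, the constant can be made absolute.

\begin{theorem}\label{thm:constant}
  For all $K\geq3$ and $m\geq1$, there is a transcript with $\Reg_{\cA_m}(\tau)=0$ and $\UCal(\tau)\geq T/2$.
\end{theorem}
\begin{proof}
  Fix small $\gamma>0$ and $0<\delta\leq1/(2K)$. Asymptotic notation below refers to $n\to\infty$ with the other parameters fixed. Let $v\in\{-1,0,1\}^K$ have sum zero and at most one zero entry. As $K\geq3$, there are $n$ distinct forecasts with $v\cdot p_t=0$ and $\|p_t-u\|_1<\delta$. Form the agents \eqref{eq:agent} for all $\sigma$. Keeping their actions fixed, perturb the forecasts so that any $K$ of them are linearly independent. There are finitely many agents, so a small enough perturbation preserves all their unique minimizers, as well as the bounds $\|p_t-u\|_1<\delta$.

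  Draw $y_t\sim p_t$ independently, and put
  \[
    E=\max_P\Big\|\sum_{t:\,p_t\in P}(e_{y_t}-p_t)\Big\|_1,
  \]
  where $P$ ranges over $\R^K$ and all intersections of at most $m$ open halfspaces. These sets cut out $n^{O(mK)}$ subsets of the forecasts. By Hoeffding's inequality and a union bound, with probability tending to one we have $E=O(\sqrt{n\log n})$, and at least $(2/3-2\delta)n$ rounds have $v_{y_t}\neq0$. Fix outcomes with both properties.

  For each $y$, append $R=\lceil2Km(E+2mK)\rceil$ copies of the round $(e_y,y)$. Then add rounds with forecast $u$ until all outcomes occur equally often. At most $K(\delta n+E)$ such rounds are needed. The resulting transcript $\tau$ has base rate $u$ and length $T\leq(1+K\delta)n+o(n)$.

  Let $g\in\cA_m$, and put $\hat g=g-g(u)$ and $G=-\sum_y\hat g(e_y)_y$. By properness each $\hat g(e_y)_y$ is nonpositive, and
  \[
    \hat g(p_t)_y\geq\hat g(e_y)_y\geq-G.
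  \]
  For $t\leq n$ we also have $\hat g(p_t)\cdot p_t\leq0$, and every coordinate of $p_t$ is at least $1/(2K)$. Hence $\|\hat g(p_t)\|_\infty\leq2KG$.

  Among the first $n$ rounds, $g$ takes a given action when $p_t$ lies in a certain intersection of at most $m-1$ open halfspaces, and possibly in some tied rounds. There are at most $mK$ of the latter, because a hyperplane through the origin contains fewer than $K$ of the forecasts. Grouping the rounds by action gives
  \[
    \sum_{t\leq n}\hat g(p_t)_{y_t}\leq\sum_{t\leq n}\hat g(p_t)\cdot(e_{y_t}-p_t)\leq2KG\,m(E+2mK)\leq RG.
  \]
  The rounds $(e_y,y)$ contribute $-RG$ to the regret, and the rounds with forecast $u$ contribute zero. Thus $\Reg_g(\tau)\leq0$.

  Finally, the agent \eqref{eq:agent} with $\sigma_t=v_{y_t}$ has regret at least
  \[
    (1-\gamma)(2/3-2\delta)n-\gamma n-(T-n)-\gamma T.
  \]
  This exceeds $T/2$ when $\gamma$ and $\delta$ are small and $n$ is large.
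\end{proof}

Two quantitative points are left open: the factor $\log N$ between our bounds for the grid, and the best dependence on $K$ in \cref{thm:converse}.

\end{document}
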